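# HOW MANY OPPONENT OBSERVATIONS DOES LOGARITHMIC MAXIMIN REGRET REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an unknown zero-sum matrix game played for $T$ rounds against an adaptive opponent, with regret measured against the pure maximin value. The learner sees every reward and chooses when to see the opponent's action. If actions are instead revealed independently with probability $q$, policies with logarithmic regret on every fixed matrix are known to pay order $(\log T)/q$ on some matrices, so the revelation rate cannot vanish. We determine how far chosen observations reduce this requirement. For such policies, each fixed matrix with entries in $(-1,1)$ and no strictly dominant row needs one of three numbers of observations as $T\to\infty$: order $\log T$, an arbitrarily slowly diverging multiple of $\log T$, or order $T/\log T$. A tie condition on best responses decides the case. One policy, without knowing the matrix, meets the first two bounds with probability tending to one and never exceeds the third. With a budget of $W\gg\sqrt{T\log T}$ observations, we also obtain regret $O(\log T+T/W)$ on each fixed matrix and show that the second term is necessary. At $W=qT$, the product of $\log T$ and $1/q$ becomes their sum.

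## 1 INTRODUCTION

A player in a repeated game usually knows its own payoff, but learning what the opponent did may take an inspection. When the payoff matrix is unknown, an inspection tells the player which entry produced a reward. How many inspections are needed to learn a safe action?

Consider a zero-sum matrix game with noisy rewards and an adaptive opponent. Ito et al. (2026) measure regret against the *pure maximin value*, the largest row minimum. They obtain logarithmic regret on every fixed matrix when all opponent actions are observed, and show that order $\sqrt T$ can be unavoidable when none is. The Nash-value guarantees of O'Donoghue et al. (2021), Maiti et al. (2023), and Zhang (2026) also use every opponent action.

The closest work, Anonymous (2026), reveals each action independently with probability $q$. Its policy has regret $O((\log T)/q)$ on each fixed matrix. Its Proposition 1 gives a family on which this order is necessary for policies with logarithmic regret on every fixed matrix. In that model, the fraction of observed rounds therefore cannot tend to zero. Is this cost a property of the game, or of the observation schedule?

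We let the learner choose the schedule and keep the requirement of logarithmic regret on every fixed matrix. The saving then depends sharply on the game. On the lower-bound family of Anonymous (2026), order $T/\log T$ observations are necessary and sufficient. On the two-row family for which that paper obtains $q^{-1/2}$ dependence, and on almost every matrix, $O(\log T)$ observations suffice with probability tending to one. Between these cases lies only a boundary class, which needs slightly more than $\log T$. Our lower bounds assume entries in $(-1,1)$ and no strictly dominant row.

Chosen observations also appear in label-efficient prediction (Cesa-Bianchi et al., 2005) and in bandits with queried rewards. In the latter setting, Merlis et al. (2021) find that query costs differ between unique and multiple optimal arms, which anticipates our boundary class. Here rewards are free, and the opponent can react to the observation probability. It may hide a harmful column when watched, or hand out good payoffs to use up the learner's observations.

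Our policies turn those payoffs into a resource. As in conservative bandits (Wu et al., 2016), earlier gains finance later risk. We first construct a budgeted policy, which estimates the maximin value and then applies the idea that a known optimal value permits bounded regret (Bubeck et al., 2013). We then construct a selective policy, in which each gain pays for a much longer period with few observations. The lower bounds use change of measure (Lai & Robbins, 1985; Kaufmann et al., 2016). Two of them adapt the rare-column construction of Ito et al. (2026) and Anonymous (2026).

## 2 MODEL AND OBSERVATION GUARANTEES

Write $[k]=\{1,\dots,k\}$ and $(x)_+=\max\{x,0\}$. Let $e_j$ be the $j$th unit vector and $\mathbf 1$ the all-ones vector. Logarithms are natural. The letter $C$ denotes a universal constant and $C_A$ a constant depending on the matrix. Both may change between lines.

Let $A\in[-1,1]^{m\times n}$ be unknown, with $m,n\ge2$ and known horizon $T\ge2$. In round $t$, the learner announces a distribution on $[m]\times\{0,1\}$. The opponent sees it, along with the complete history, and chooses a column $J_t$. The learner then draws $(I_t,B_t)$ from its distribution. It receives a reward $r_t\in[-1,1]$ whose conditional mean, given all of the above, is $A_{I_tJ_t}$. It sees $J_t$ exactly when $B_t=1$. Independent revelation corresponds to independent indicators $B_t\sim\mathrm{Bernoulli}(q)$.

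With $v=\max_i\min_jA_{ij}$, the signed regret and the number of observations are

$$R_T=\mathbb E\sum_{t=1}^T(v-A_{I_tJ_t}),\qquad Q_T=\sum_{t=1}^TB_t. \tag{1}$$

An *environment* is an opponent together with a reward law. A policy, specified for every horizon, is *consistent* if $R_T\le O(\log T)$ for each fixed $A$, uniformly over environments. This is the requirement used in Proposition 1 of Anonymous (2026). Below, "large $T$" means beyond a threshold that may depend on $A$ but not on the environment.

Call an entry *deficient* if $A_{ij}<v$, and call $(v-A_{I_tJ_t})_+$ the *deficit* of round $t$. Over deficient entries, define

$$\Delta_{ij}=v-A_{ij},\qquad C_c=\sum_{A_{ij}<v}\frac1{\Delta_{ij}},\qquad \lambda=\log\frac{4n}{\Delta_{\min}}, \tag{2}$$

where $\Delta_{\min}$ is the smallest gap. Without a deficient entry, every policy has $R_T\le0$. Our regret bounds therefore assume that one exists, which gives $C_c\ge1/2$ and $\lambda\ge1$.

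A different feature of the matrix determines the number of observations. For a column distribution $y$, let $V(y)=\max_i(Ay)_i$. We call $y$ a *flat tie* if there are two distinct rows $i$ for which

$$A_{ij}=V(y)\quad\text{whenever }y_j>0. \tag{3}$$

A matrix is in *class I* if it has no flat tie. It is in *class II* if it has flat ties and all have full support. It is in *class III* if some flat tie omits a column. Examples of the three classes, in order, are

$$\begin{pmatrix}0&0\\-\frac12&\frac12\end{pmatrix},\qquad \begin{pmatrix}0&0\\0&0\\ \frac12&-\frac12\\-\frac12&\frac12\end{pmatrix},\qquad \begin{pmatrix}0&0\\-\frac12&0\end{pmatrix}.$$

A flat tie needs two equal entries in one column, so almost every matrix is in class I. The two-row family in Theorem 2 of Anonymous (2026) is in class I and has no dominant row. The family in its Proposition 1 is in class III.

**Theorem 1 (Simultaneous observation bounds).** *Fix any positive sequence $\omega_T\to\infty$. There is a policy, given only $m,n,T,\omega_T$, that satisfies $R_T\le C\lambda C_c\log T$ for every fixed $A$ and large $T$, and hence is consistent. Uniformly over environments,*

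$$\begin{aligned}
&\Pr(Q_T\le C_A\log T)\to1&&\text{if $A$ is in class I},\\
&\Pr(Q_T\le \omega_T\log T)\to1&&\text{if $A$ is in class II},\\
&Q_T\le T/\log T\ \text{ surely}&&\text{for every }A.
\end{aligned}$$

A row is *strictly dominant* if it exceeds every other row in every column.

**Theorem 2 (Matching lower bounds).** *For each $A\in(-1,1)^{m\times n}$ without a strictly dominant row, there is an environment with independent, identically distributed columns in which every consistent policy satisfies*

$$\begin{aligned}
&\lim_{x\downarrow0}\limsup_{T\to\infty}\Pr(Q_T\le x\log T)=0&&\text{in class I},\\
&\lim_{T\to\infty}\Pr(Q_T\le x\log T)=0\ \text{ for every }x>0&&\text{in class II},\\
&\lim_{x\downarrow0}\limsup_{T\to\infty}\Pr(Q_T\le xT/\log T)=0&&\text{in class III}.
\end{aligned}$$

*This holds even if the learner may inspect any past column after seeing the rewards.*

In particular, $\mathbb EQ_T$ is $\Omega(\log T)$, superlogarithmic, and $\Omega(T/\log T)$ in the three cases.

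To see why class III is expensive, let the opponent play a flat tie that omits a column. Two rows look equally safe on everything the learner sees. Either one could lose in the omitted column. If that column were used many more than $\log T$ times, choosing wrongly would violate consistency. The learner must therefore keep inspecting about one round in every $\log T$. The argument does not need $V(y)=v$, because the learner does not know $v$. Even a game with a strict pure saddle can belong to class III.

The next result fixes the number of observations and bounds the regret.

**Theorem 3 (Regret under a budget).** *Let $W=W_T\le T$ be integers with $W/\sqrt{T\log T}\to\infty$. A policy given only $m,n,T,W$ has $Q_T\le W$ surely and, for every fixed $A$ and large $T$,*

$$R_T\le C\,C_c\Big(\log T+\lambda\frac TW\Big). \tag{4}$$

*Conversely, fix $0<\alpha\le1/4$. Let $A^h$ have a zero row $h$, while every other row is $-\alpha$ in column 1 and zero elsewhere. For large $T$, every policy with $Q_T\le W$ has $R_T\ge C_cT/(128W)$ on some $A^h$ in some environment.*

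Up to row order, the matrices $A^h$ belong to the lower-bound family of Anonymous (2026). There, independent revelation forces the coefficient of $\log T$ to be at least $C_c/q$. With $\lfloor qT\rfloor$ chosen observations, (4) makes this coefficient $O(C_c)$ for every fixed $q>0$.

| Observations | Class I, no strictly dominant row | Class II | Class III |
|---|---|---|---|
| Every round (Ito et al., 2026) | $T$ | $T$ | $T$ |
| Independent, fixed $q$ (Anonymous, 2026) | $qT$ | $qT$ | $qT$ |
| Chosen, sufficient | $\log T$ | $\omega_T\log T$ | $T/\log T$ |
| Chosen, necessary | $\log T$ | superlogarithmic | $T/\log T$ |

Table 1: Orders in probability of the observation counts of consistent policies. The third row refers to one policy. The last row assumes entries in $(-1,1)$.

Section 3 proves (4), and Sections 4 and 5 prove Theorem 1. Appendix A proves all lower bounds.

## 3 THE BUDGETED POLICY

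The policy spends half its budget at once to estimate $v$. An accurate estimate lets it reject unsafe rows after a bounded expected number of further observations of deficient entries. An estimate that is too high comes with a gain, which pays for slower learning.

**Confidence bounds.** Select rounds by any rule that decides before their rewards are drawn. Let $S_k$ sum $r_t-A_{I_tJ_t}$ over the first $k$ selected rounds. By Hoeffding's lemma, $\exp(\pm xS_k-x^2k/2)$ is a supermartingale. For $x>0$ and either sign, Ville's inequality gives

$$\Pr(\pm S_{k'}\ge k'x\text{ for some }k'\ge k)\le e^{-kx^2/2}. \tag{5}$$

Put $L=\log(2mnT^3)$. Let $N_{ij}$ count the observed plays of an entry, and let $\widehat A_{ij}$ be their average reward. Define

$$U_{ij}=\min\Big\{1,\widehat A_{ij}+\sqrt{2L/N_{ij}}\Big\},\qquad M_i=\min_jU_{ij},$$

with $U_{ij}=1$ when $N_{ij}=0$. Let $\mathcal G$ be the event that $|\widehat A_{ij}-A_{ij}|\le\sqrt{2L/N_{ij}}$ for all entries and all positive counts. By (5), $\Pr(\mathcal G^c)\le T^{-2}$. On $\mathcal G$, every maximin row has $M_i\ge v$, and for $x>0$,

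$$U_{ij}\ge A_{ij}+x\quad\Longrightarrow\quad N_{ij}\le8L/x^2. \tag{6}$$

The *optimistic rule* plays a row with the largest $M_i$. This is Maximin-UCB (Ito et al., 2026). By (6), it observes each deficient entry at most $8L/\Delta_{ij}^2+1$ times on $\mathcal G$. Since $\Delta_{ij}\le4/\Delta_{ij}$, its total deficit on observed rounds is at most $12LC_c$ on $\mathcal G$ and at most $16LC_c$ in expectation.

**Three stages.** Set $N_0=\lfloor W/2\rfloor$, $\zeta=8\sqrt{TL}/W$, and $\gamma=W/(4T)$. Note that $\zeta\to0$. Each stage starts with empty entry statistics.

1. Follow the optimistic rule for $N_0$ rounds, observing all of them. Let $\bar r$ be the average reward, and set $u=\bar r-\zeta$.
2. Observe each round independently with probability $\gamma$. Play a row with the smallest score
$$s_i=\max\Big\{0,\ \max_{j:N_{ij}\ge1}\Big[\tfrac12N_{ij}(u-\widehat A_{ij})_+^2-2\log N_{ij}\Big]\Big\}.$$
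End the stage when every score exceeds $L$.
3. Follow the optimistic rule, still observing with probability $\gamma$.

If the budget runs out, the policy stops observing and plays row 1. By Chernoff's bound, this has probability at most $e^{-W/12}$ and changes the regret by $o(1)$. We analyze the policy without this cap.

**The estimated value.** Let $\bar\mu$ be the average mean payoff in stage 1. With probability at least $1-2T^{-2}$, that stage satisfies $\mathcal G$ and $|\bar r-\bar\mu|\le\sqrt{2L/N_0}$. The complement contributes at most $4/T$ to the regret, so condition on a history with these properties.

For large $T$, we have $N_0\ge W/3$. Since $W\le T$, this gives $|\bar r-\bar\mu|\le\zeta/2$. The regret of stage 1 is $N_0(v-\bar\mu)\le12LC_c$. Hence, for large $T$,

$$u\ge v-\frac{12LC_c}{N_0}-\frac{3\zeta}2\ge v-\frac{\Delta_{\min}}2. \tag{7}$$

Moreover, if $u>v$, then $\bar\mu>v+\zeta/2$, and

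$$N_0(v-\bar\mu)\le-\sqrt{TL}. \tag{8}$$

**Deficient entries in stage 2.** Let $Z\le L$ be the largest score that a row has at the moment it is played in stage 2. Fix a deficient entry with gap $\Delta$. Let $\tau$ be the last count at which its average exceeds $A_{ij}+\Delta/4$, or zero if there is none. By (5),

$$\mathbb E\tau\le\sum_{k\ge1}e^{-k\Delta^2/32}\le32/\Delta^2.$$

At a count $k>\tau$, (7) gives $u-\widehat A_{ij}\ge\Delta/4$. The row's score is then at least

$$k\Delta^2/32-2\log k\ \ge\ k\Delta^2/64-2\log(128/\Delta^2).$$

Apply this just before the entry's last observation. Its final count is at most

$$1+\tau+64\Delta^{-2}\big(Z+2\log(128/\Delta^2)\big).$$

Multiplying by $\Delta$ and summing over entries bounds the expected deficit on observed rounds of stage 2 by $CC_c(\mathbb EZ+\lambda)$.

In stages 2 and 3, the observation coin is independent of the past and of both current actions. The expected deficit on all rounds is thus $1/\gamma$ times that on observed rounds. It is at most

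$$C\,C_c\frac TW\Big(\mathbb EZ+\lambda+L\Pr(\text{stage 3 starts})\Big). \tag{9}$$

**Completing the bound.** Suppose $u\le v$, and fix a maximin row. For $x>0$, (5) shows that one of its entries produces a score of at least $x$ at count $k$ with probability at most $e^{-x}/k^2$. Its score therefore ever reaches $x$ with probability at most $2ne^{-x}$. Consequently $\mathbb EZ\le1+\log(2n)$, and stage 3 starts with probability at most $T^{-3}$. Expression (9) is then at most $C\lambda C_cT/W$.

If $u>v$, expression (9) is at most $CC_c(L+\lambda)T/W=o(\sqrt{TL})$. The gain (8) cancels it for large $T$. The two cases prove (4).

After stage 1 we bounded only nonnegative deficits, and a truncated stage 1 has expected deficit at most $16LC_c$. Thus (4) also bounds the regret of any initial segment of fixed length.

## 4 THE SELECTIVE POLICY

The selective policy works in cycles. Its *leader* $b$ has the largest bound $M_i$, and its *runner-up* $b'$ has the second largest. On $\mathcal G$, either the leader is maximin or $v\le M_{b'}$. The policy can therefore play the leader unobserved for as long as the rewards keep up with $M_{b'}$.

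When they fall behind, the policy runs a block of an adversarial bandit learner and hides a few observed rounds in it. A block with high rewards pays for a longer block. In class I, a block with low rewards supplies evidence against one of the top two rows.

**The internal learner.** We use a variant of implicit exploration (Neu, 2015). Appendix B gives its update and proves the following standard type of guarantee.

**Lemma 1.** *For $H$ large in terms of $m$, there is a learner that uses rewards alone and has the following property. With probability at least $1-(m+1)/H$, its first $s$ rounds satisfy*

$$\sum_t(A_{aJ_t}-r_t)\le H^{3/5}\qquad\text{for all }s\le H\text{ and }a\in[m].$$

**Parameters.** Set

$$\ell=\log L,\qquad \omega=\min\{\omega_T,\ell\},\qquad k=\lceil L/\ell\rceil,\qquad K=\lceil\omega\ell\rceil.$$

Entry statistics accumulate across cycles. Play stops at round $T$, even within a cycle.

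**Algorithm 1** The selective policy

1. Set $H=2k$.
2. Repeat for $K$ cycles:
   - **Select.** Find $b,b'$ and set $u=M_{b'}$. Keep them fixed during the cycle.
   - **Commit.** If $N_{bj}\ge\sqrt\omega L$ for every $j$, play $b$ unobserved until the end.
   - **Wait.** Play $b$ unobserved until the sum of $u-r_t$ over this step reaches $\sqrt H$.
   - **Play a block.** Start a new internal learner with parameter $H$. In each of $H$ rounds, with probability $k/H$, observe the column and play a uniform row of $\{b,b'\}$. Otherwise let the internal learner play unobserved.
   - **Update.** The cycle *succeeds* if the sum of $r_t-u$ over the internal learner's rounds is at least $2H^{9/10}$. On success, replace $H$ by $\lceil H^{4/3}\rceil$.
3. Start the budgeted policy afresh, with horizon parameter $T$ and $W=\lfloor T/(2\log T)\rfloor$.

If the cycles use $\lfloor T/(2\log T)\rfloor$ observations, the policy stops observing and plays row 1. This makes $Q_T\le T/\log T$ certain. The number $O$ of observations in a block satisfies

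$$\mathbb E[e^{O}\mid\text{past}]\le e^{2k}. \tag{10}$$

Since $kK=O(L\ell)$, the cap is reached with probability at most $T^{-2}$ for large $T$. We again analyze the policy without it.

## 5 REGRET AND OBSERVATION ANALYSIS

We first bound the regret on every matrix. We then show that, in classes I and II, the budgeted policy is reached with probability tending to zero.

**The cost of one cycle.** Call a cycle *valid* if the confidence inequalities have held up to its start. Valid cycles form an initial segment. The rounds from the first invalid cycle onward contribute at most $2T\cdot T^{-2}$ to the regret.

Put $\xi=H^{-1/10}$. A valid cycle that does not commit is *separated* if $v>u+\xi$, and *contested* otherwise. Let $X$ sum $v-A_{I_tJ_t}$ over the cycle, omitting observed rounds if it is contested. We claim that, for large $T$,

$$\mathbb E\big[X+H^{9/10}\mathbf 1\{\text{success}\}\ \big|\ \text{past}\big]\le2H^{3/5}. \tag{11}$$

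In a separated cycle, every row other than $b$ has $M_i<v$, so $b$ is maximin. Waiting has nonpositive regret, and $r_t-u$ has conditional mean at least $\xi$. By Hoeffding's lemma, $\exp(2\xi\sum(u-r_t))$ is a supermartingale during the wait. The block therefore starts with probability at most $e^{-2\xi\sqrt H}=e^{-2H^{2/5}}$. It adds at most $3H$ inside the expectation in (11), which proves the claim in this case.

Now consider a contested cycle. If $b$ is maximin, waiting has nonpositive regret. Otherwise $v\le u$, and the stopping rule gives $\sum(v-r_t)\le\sqrt H+2$. By optional stopping, waiting costs at most $\sqrt H+2$ in expectation.

Let $D$ sum $v-r_t$ over the internal learner's rounds. Its expectation is the regret of those rounds. Since $v\le u+\xi$, success implies $D\le-H^{9/10}$. Hence $D+H^{9/10}\mathbf 1\{\text{success}\}\le D_+$. Lemma 1, applied to a maximin row, gives $\mathbb ED_+\le H^{3/5}+2(m+1)$. This proves (11).

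**Gains pay for longer blocks.** At most $K$ cycles use any one block length. Each length after the first is created by a success at the preceding length $H$. Since $K\le\ell^2+1$ and $H\ge2L/\ell$, for large $T$ we have

$$2K\lceil H^{4/3}\rceil^{3/5}\le4KH^{4/5}\le H^{9/10}.$$

On every path, the success terms in (11) thus cover the right-hand sides for all lengths except the first. Summing over valid cycles gives

$$\mathbb E\sum X\le2K(2k)^{3/5}=o(L). \tag{12}$$

**The remaining rounds.** A row observed in a contested cycle has $M_i\ge v-\xi$ at the start of that cycle. For large $T$, we have $\xi\le\Delta_{\min}/2$. By (6), each deficient entry of that row then has count at most $32L/\Delta_{ij}^2$.

Each deficient entry is therefore observed at most $32L/\Delta_{ij}^2+O_{\max}$ times in contested cycles, where $O_{\max}$ is the largest number of observations in a block. Jensen's inequality and (10) give $\mathbb EO_{\max}\le2k+\log K=o(L)$. These rounds cost at most $CLC_c$.

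If a valid cycle commits, then $A_{bj}\ge U_{bj}-\sqrt8\,\omega^{-1/4}\ge v-\sqrt8\,\omega^{-1/4}$ for every $j$. For large $T$, row $b$ has no deficient entry, so commitment has nonpositive regret.

Finally, the budgeted policy costs at most $C\lambda C_c\log T$, by (4) for initial segments. Together with (12), this proves the regret bound of Theorem 1.

**A margin away from flat ties.** The matrix class enters through one compactness argument.

**Lemma 2.** *If $A$ is in class I or II, there is $c>0$ such that every column distribution $y$ and every pair of distinct rows satisfy at least one of the following:*

*(a) some row $i$ of the pair and some column $j$ have $y_j\ge c$ and $A_{ij}\le V(y)-c$;*

*(b) $y_j\ge c$ for every $j$.*

*In class I, $c$ can be chosen so that (a) always holds.*

*Proof.* Suppose (a) fails for distributions $y^s$ and margins $c_s\to0$. Pass to a subsequence on which the pair is fixed and $y^s\to y$. If $y_j>0$, then eventually $y_j^s\ge c_s$, so both rows have $A_{ij}>V(y^s)-c_s$. In the limit, $A_{ij}\ge V(y)$ on the support of $y$. Since $(Ay)_i\le V(y)$, equality holds there, and $y$ is a flat tie. This is impossible in class I. If (b) also fails along the sequence, then $y$ omits a column, which is impossible in class II. $\square$

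**Regular blocks.** Let $h_j$ count a block's rounds with column $j$, and let $O_{ij}$ count its observations of entry $(i,j)$. Call the block *regular* if the bound of Lemma 1 holds, at most $3k/2$ rounds are observed, and

$$O_{ij}\ge\frac{kh_j}{4H}-\sqrt k\qquad(i\in\{b,b'\},\ j\in[n]). \tag{13}$$

Given $J_t=j$, the count $O_{ij}$ increases with probability $k/(2H)$. Since $1-e^{-1}\ge1/2$, the process $\exp(kh_j/(4H)-O_{ij})$ is a supermartingale within the block. Markov's inequality and Chernoff's bound show that the block is irregular with conditional probability at most

$$\frac{m+1}{2k}+e^{-k/12}+2ne^{-\sqrt k}.$$

There are at most $K\le\ell^2+1$ blocks. With probability tending to one, uniformly over environments, $\mathcal G$ holds and all blocks are regular. We work on this event.

**Counting cycles.** Each success multiplies $\log H$ by at least $4/3$, and a completed block has $H\le T$. There are therefore at most $4\ell$ successes for large $T$.

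Consider a completed, unsuccessful cycle. The internal learner plays at least $H-3k/2\ge H/4$ rounds. Let $y$ be the empirical column distribution on those rounds. Lemma 1 and the failed test give, for large $T$,

$$V(y)\le u+\frac{2H^{9/10}+H^{3/5}}{H/4}\le u+\frac c2. \tag{14}$$

By (13), every column with $y_j\ge c$ receives at least $ck/16-\sqrt k\ge ck/20$ observations in each of the rows $b,b'$. Apply Lemma 2 to $y$ and these rows.

In case (a), the entry $(i,j)$ had $U_{ij}\ge u\ge A_{ij}+c/2$ at the start of the cycle, by (14). Its count was at most $32L/c^2$, by (6), and the cycle raises that count by at least $ck/20$. At most $mn(1+640\ell/c^3)$ cycles fall in this case.

In case (b), the leader gains at least $ck/20$ observations in every column. Once a row has led $\lceil20\sqrt\omega\,\ell/c\rceil$ such cycles, the policy commits the next time that row leads. At most $m\lceil20\sqrt\omega\,\ell/c\rceil$ cycles fall in this case.

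Including one possibly incomplete cycle, there are at most $C_A\ell$ cycles in class I and at most $C_A\sqrt\omega\,\ell$ in class II. Both numbers are below $K$ for large $T$, so the budgeted policy never starts. Each cycle uses at most $3k/2$ observations. Thus $Q_T\le C_A\log T$ in class I, and $Q_T\le C_A\sqrt\omega\log T\le\omega_T\log T$ in class II. This proves Theorem 1. $\square$

## 6 CONCLUSION

Choosing when to observe removes the factor $1/q$ from the logarithmic coefficient in the revealed-action bound. How many observations can be saved depends on flat ties. Without one, logarithmically many observations suffice with probability tending to one. A flat tie that omits a column leaves room for a rare loss, and the saving is only a factor of order $\log T$.

The results are asymptotic at a fixed matrix, and the horizon thresholds in Section 5 are very large. We do not prove a uniform worst-case regret bound for our policies. We also leave open the optimal expected number of observations in classes I and II, and the optimal number for games with a strictly dominant row.

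## A PROOFS OF THE LOWER BOUNDS

Here the learner announces only its row distribution $p_t$ and may inspect past columns at any time. This only strengthens the learner. Its *record* consists of its randomization, rows, rewards, requests, and inspected columns. All rewards take values in $\{-1,+1\}$.

### A.1 Change of measure with chosen observations

Let $P$ be the law of the record under $A$, with columns drawn independently from $y$. An *alternative* has a matrix $A'$, independent of $T$, and draws $J_t$ from a distribution $y_t$ that is a function of $p_t$. Write $P'$ for its law. We require

$$g_t:=v(A')-p_t^\top A'y_t\ge0\quad\text{for every }p_t.$$

Under $P'$, a play of row $i$ has mean reward $(A'y_t)_i$. Given the record, an uninspected round with row $i$ and reward $r$ has column law

$$P'(j\mid i,r)=\frac{y_{tj}(1+rA'_{ij})}{1+r(A'y_t)_i}. \tag{A.1}$$

Indeed, later play depends on that column only through the record. The same formulas hold under $P$ with $A,y$.

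Let $\kappa_0$ be the largest Kullback–Leibler divergence of a reward law under $P$ from the corresponding law under $P'$. Define $\kappa_1$ in the same way for the column laws (A.1). For binary rewards with means $a,a'$, the divergence is at most $(a-a')^2/(1-a'^2)$.

Consider the event $E=\{Q_T\le z,\ \sum_tg_t\ge G\}$. Stop the record just before an inspection would take the count above $z$. The stopped record determines $E$. By the chain rule, its divergence is at most $T\kappa_0+z\kappa_1$. Data processing gives

$$P(E)\log\frac1{P'(E)}\le T\kappa_0+z\kappa_1+\log2.$$

The regret in the alternative is $\mathbb E'\sum_tg_t$. Consistency and Markov's inequality give $P'(E)\le C'(\log T)/G$, where $C'>0$ depends only on the policy and $A'$. Whenever $G>C'\log T$, it follows that

$$P\Big(Q_T\le z,\ \sum_tg_t\ge G\Big)\le\frac{T\kappa_0+z\kappa_1+\log2}{\log\big(G/(C'\log T)\big)}. \tag{A.2}$$

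### A.2 Class III

Let $y$ be a flat tie that omits column $j_0$, with rows $h_1,h_2$ and value $V=V(y)>-1$. For $h\in\{h_1,h_2\}$, let $A'$ agree with $A$ on the support of $y$. In every other column, give row $h$ the value $V$ and all other rows the value $-1$. Then $v(A')=V$.

Fix $x>0$. Put $z=xT/\log T$, $\delta=1/z$, and $y_t=(1-\delta)y+\delta e_{j_0}$. Row $h$ has mean $V$, and every other row has mean at most $V-\delta(1+V)$. Hence

$$g_t\ge\delta(1+V)(1-p_t(h)).$$

Since $p_t(h_1)+p_t(h_2)\le1$, every record has $\sum_tg_t\ge G$ for at least one of the two alternatives, where $G=(1+V)(\log T)/(2x)$.

Row means change by at most $2\delta$, and their original values lie in $(-1,1)$. Thus $T\kappa_0\le C_AT\delta^2\to0$. On the support of $y$,

$$\frac{P(j\mid i,r)}{P'(j\mid i,r)}=1+\frac{\delta(1+rA'_{ij_0})}{(1-\delta)(1+r(Ay)_i)}\le1+C_A\delta,$$

so $z\kappa_1\le C_A$. Sum (A.2) over the two alternatives, using a common $C'$. For small $x$,

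$$\limsup_{T\to\infty}P(Q_T\le xT/\log T)\le\frac{2(C_A+\log2)}{\log\big((1+V)/(2C'x)\big)}.$$

Neither constant depends on $x$, so the right-hand side tends to zero as $x\downarrow0$. $\square$

### A.3 Classes I and II

In class II, let $y$ be a flat tie with rows $h_1,h_2$. In class I, choose any $y$ with two best responses $h_1,h_2$. Such a distribution exists. Otherwise the disjoint open sets on which each row is the unique best response would cover the connected simplex, and one row would be strictly dominant. This $y$ is not a unit vector, since it would then be a flat tie.

In both classes, we may therefore fix a column $j$ with $0<y_j<1$. Put $V=V(y)$, $w=e_j-y$, and $d=\varepsilon(e_j-y_j\mathbf 1)$, where $\varepsilon>0$. Then

$$\langle d,y\rangle=0,\qquad\langle d,w\rangle=\varepsilon(1-y_j).$$

We use four alternatives, indexed by $h\in\{h_1,h_2\}$ and $\sigma\in\{-1,+1\}$. Replace row $h$ by the constant $V$, and add $\sigma d$ to every other row. Take $\varepsilon$ small enough to keep all entries in $(-1,1)$. Then $A'y=Ay$ and $v(A')=V$.

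Set $\delta=T^{-1/2}$. For large $T$, both $y\pm\delta w$ are distributions with the same support as $y$. The opponent takes as $y_t$ whichever gives the smaller payoff against $p_t$. Since $p_t^\top A'y\le V$,

$$g_t\ge\delta\,|p_t^\top A'w|=\delta\,\Big|\sum_{i\ne h}p_t(i)(Aw)_i+\sigma\varepsilon(1-y_j)(1-p_t(h))\Big|.$$

The sum over both signs is at least $2\delta\varepsilon(1-y_j)(1-p_t(h))$. The sum over all four alternatives is thus at least $2\delta\varepsilon(1-y_j)$. Every record has $\sum_tg_t\ge G$ for some alternative, where $G=\varepsilon(1-y_j)\sqrt T/2$.

Row means change by at most $2\delta$, so $T\kappa_0=O(1)$. By (A.1), $\kappa_1$ has a finite limit as $T\to\infty$. Let $\kappa(\varepsilon)$ be the largest of the four limits. The denominator in (A.2) is $(1/2-o(1))\log T$. Taking $z=x\log T$ and summing over the alternatives gives

$$\limsup_{T\to\infty}P(Q_T\le x\log T)\le8x\,\kappa(\varepsilon). \tag{A.3}$$

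Letting $x\downarrow0$ proves the class I bound.

In class II, rows $h_1,h_2$ are already constant, so every entry changes by at most $\varepsilon$. Continuity of (A.1) gives $\kappa(\varepsilon)\to0$ as $\varepsilon\downarrow0$. The left-hand side of (A.3) does not depend on $\varepsilon$, so it vanishes for every $x$. This completes the proof of Theorem 2. $\square$

### A.4 The lower bound under a budget

Put $\rho=m/(32\alpha^2W)$, which is at most $1/2$ for large $T$. Let the opponent independently choose column 1 with probability $\rho$, and column 2 otherwise. Write $P_h$ for the law under $A^h$. Write $P_0$ for the law when every row is $-\alpha$ in column 1 and zero elsewhere. Let $T_h$ count plays of row $h$, and let $Q^h$ count inspections of those plays.

Only row $h$ distinguishes $P_0$ from $P_h$. Each of its rewards contributes divergence at most $\rho^2\alpha^2$. Given reward $r$, column 1 has probability $\rho(1-r\alpha)/(1-r\rho\alpha)$ under $P_0$ and probability $\rho$ under $P_h$. These differ by at most $\rho\alpha$. The chi-square bound limits the divergence of an inspection to $2\rho\alpha^2$. Therefore

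$$\frac1m\sum_h\mathrm{KL}(P_0\|P_h)\le\frac1m\sum_h\big(\rho^2\alpha^2\mathbb E_0T_h+2\rho\alpha^2\mathbb E_0Q^h\big)\le\frac{\rho^2\alpha^2T}m+\frac1{16}\le\frac18$$

for large $T$, since $T/W^2\to0$. The inequalities of Pinsker and Jensen give

$$\frac1m\sum_h\mathbb E_hT_h\le\frac Tm+\frac T4\le\frac{3T}4.$$

For some $h$, the regret is thus

$$\rho\alpha\,\mathbb E_h[T-T_h]\ge\frac{mT}{128\alpha W}\ge\frac{C_cT}{128W},$$

because $C_c=(m-1)/\alpha$. This completes the proof of Theorem 3. $\square$

## B THE INTERNAL LEARNER

Set $\eta=H^{-1/2}\le1/2$, and start with weights $x_i=1$. Play from $p_i=x_i/S$, where $S=\sum_ix_i$. After playing row $I$ with loss $f=(1-r)/2$, divide $x_I$ by $1+\eta f/p_I$.

*Proof of Lemma 1.* Index only the internal learner's rounds, and write $\bar f_{ta}=(1-A_{aJ_t})/2$. Condition on the past, the current column, and the fact that this learner plays.

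The factor multiplying $1/x_a$ has mean $1+\eta\bar f_{ta}$. Hence, with weights taken after round $s$,

$$Z_s^a=x_a^{-1}\exp\Big(-\eta\sum_{t\le s}\bar f_{ta}\Big)$$

is a nonnegative supermartingale starting at one.

The total weight changes by the factor

$$\frac{S'}S=1-\frac{p_I\eta f}{p_I+\eta f}\le1-\eta f+\frac{\eta^2}{p_I}.$$

Since $e^{\eta f}(1-\eta f)\le1$ and $e^\eta\le2$, the conditional mean of $e^{\eta f}S'/S$ is at most $1+2m\eta^2$. Thus

$$Y_s=\frac Sm\exp\Big(\eta\sum_{t\le s}f_t-2m\eta^2s\Big)$$

is also a nonnegative supermartingale starting at one.

By Ville's inequality, all $m+1$ processes stay below $H$ with probability at least $1-(m+1)/H$. On that event, $Y_sZ_s^a\le H^2$. Using $S\ge x_a$, we obtain, for every $s\le H$ and every $a$,

$$\sum_{t\le s}(A_{aJ_t}-r_t)=2\sum_{t\le s}(f_t-\bar f_{ta})\le2\sqrt H\big(\log(mH^2)+2m\big).$$

The right-hand side is at most $H^{3/5}$ when $H$ is large in terms of $m$. $\square$
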